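# Fast Jacobi polynomial transforms with a doubly logarithmic dependence on the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Townsend, Webb, and Olver write the conversion matrices between classical orthogonal polynomial bases as scaled Hadamard products of a Toeplitz and a Hankel matrix, and then compress the Hankel factor. For degree $N$ and accuracy $\epsilon$, their operation count, like that of multipole methods, carries a factor $N\log(1/\epsilon)$. We show that the blocks of such a product become diagonally-scaled Hankel matrices in Newton bases on two quadratic lattices. For fixed parameters, this gives Legendre–Chebyshev, ultraspherical, and one-parameter Jacobi conversions with entrywise relative error $\epsilon$ in $\mathcal O(N\log\log(1/\epsilon))$ exact arithmetic operations. With $w=\log(N/\epsilon)$, conversion between any two fixed Jacobi bases to absolute accuracy $\epsilon$ takes $\mathcal O(Nw\log w)$ bit operations. A variant takes $\mathcal O(N(\log w)^2)$ floating-point operations and needs only $\mathcal O(\log N)$ guard bits. All counts include precomputation.

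## 1. Introduction

A polynomial of degree $N$ can be stored through its Chebyshev, Legendre, ultraspherical, or Jacobi coefficients, and different parts of a computation often favor different bases. Changing the basis means multiplying the coefficient vector $\underline v$ by an $(N+1)\times(N+1)$ upper-triangular *conversion matrix* $A$. We study the cost of this product as a function of both $N$ and the accuracy $\epsilon$.

Townsend, Webb, and Olver [20] observed that the standard conversion matrices are diagonal scalings of *Toeplitz-dot-Hankel* matrices, that is, entrywise products of a Toeplitz and a Hankel matrix. Their main theorem bounds the numerical rank of the Hankel factor by $\mathcal O(\log N\log(1/\epsilon))$, a bound later extended to all positive definite Hankel matrices [4]. Once that factor is compressed, a conversion costs $\mathcal O(N(\log N)^2\log(1/\epsilon))$ operations.

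Besides methods based on asymptotic expansions [8], there are three other approaches to compare with.

1. The multipole method of Alpert and Rokhlin [2], extended and refined in [11, 13, 19], costs $\mathcal O(N\log(1/\epsilon))$ operations per product. A recent detailed count is [13, Lem. 4.1].
2. Divide-and-conquer eigensolvers [12, 14] cost $\mathcal O(N\log N\log(1/\epsilon))$ operations.
3. The algebraic method of Bostan, Salvy, and Schost [5] costs $\mathcal O(N\log N)$ operations in exact arithmetic. It passes through the monomial basis, where the coefficients can be exponentially large in $N$.

Thus the best count that we know of with standard FFTs is $\mathcal O(N\min\{\log(1/\epsilon),\log N\})$. We replace $\log(1/\epsilon)$ by its logarithm, and we prove corresponding gains in finite precision.

Call a conversion *elementary* if it is Legendre-to-Chebyshev, Chebyshev-to-Legendre, ultraspherical-to-ultraspherical, or Jacobi-to-Jacobi with one parameter unchanged. Logarithms are to base 2 and $\|\cdot\|$ is the $\infty$-norm.

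**Theorem 1.1.** *Fix two bases, each Chebyshev, Legendre, ultraspherical (parameter $>0$), or Jacobi (parameters $>-1$). Let $A$ be the conversion matrix for degree $N\ge4$, let $0<\epsilon\le1/16$, and set $w=\log(N/\epsilon)$. The following costs include all precomputation, and the constants depend only on the two bases.*

*(a) If the conversion is elementary, there is a matrix $\tilde A$ with $|\tilde A_{jk}-A_{jk}|\le\epsilon|A_{jk}|$ for all $j,k$ that can be applied, in exact arithmetic, in*
$$\mathcal O\big(N\log\min\{N,\log(1/\epsilon)\}\big)$$
*operations. For any conversion, $\|\tilde A-A\|\le\epsilon$ is attained with $\mathcal O(N\log\min\{N,w\})$ operations.*

*(b) For $\|\underline v\|\le1$, a vector $\underline y$ with $\|\underline y-A\underline v\|\le\epsilon$ can be computed in $\mathcal O(Nw\log w)$ bit operations.*

*(c) There is a constant $C$ such that, in floating-point arithmetic with unit roundoff $u\le\epsilon N^{-C}$, a vector $\underline y$ with $\|\underline y-A\underline v\|\le\epsilon\|\underline v\|$ can be computed in $\mathcal O\big(N(\log\min\{N,w\})^2\big)$ operations.*

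In (a) and (c), the roots of unity used by the FFT are taken as given. In (c) they are accurate to $\mathcal O(u)$, and we assume no overflow or underflow. In (b), the input and the parameters are available to $\mathcal O(w)$ bits. We charge $\mathcal O(m)$ for adding or shifting $m$-bit integers and $\mathcal O(m\log m)$ for multiplying or dividing them [9].

When $\epsilon$ is a fixed negative power of $N$, part (a) lowers the count from $\mathcal O(N\log N)$ to $\mathcal O(N\log\log N)$. When $\epsilon\le1/N$, a multipole method run in $\mathcal O(w)$-bit arithmetic costs $\mathcal O(Nw^2\log w)$ bit operations, so part (b) saves a factor $w$. The bound in (b) is that of $N$ multiplications of $w$-bit numbers, which is the cost of a diagonal scaling. For fixed $\epsilon$, part (a) is $\mathcal O(N)$, as in [2]. Our results are asymptotic, and we make no claim about running times in double precision.

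The idea can be seen in the Legendre-to-Chebyshev matrix $M$. Writing $(x)_r=x(x+1)\cdots(x+r-1)$, its odd-indexed part is
$$M_{2j+1,2k+1}=\frac{(1/2)_{k-j}}{(k-j)!}\cdot\frac{(3/2)_{k+j}}{(2)_{k+j}},\qquad j\le k.$$
A multipole method of order $p\approx\log(1/\epsilon)$ reduces this matrix to $\mathcal O(N/p)$ dense $p\times p$ matrices. We regard the entry as a function of $j(j+1)$ and $k(k+3/2)$ and take divided differences in these variables. Up to scaling, the divided difference of order $(m,r)$ depends only on $m+r$. As a result, every one of the small matrices can be applied by $\mathcal O(1)$ convolutions (see Figure 1).

| | Step | Structure | Total cost |
|---|---|---|---|
| 1. | Form Newton moments on intervals of length $p$ | power series composition | $\mathcal O(N\log p)$ |
| 2. | Pass the moments to longer intervals | scaled Toeplitz | $\mathcal O(N\log p)$ |
| 3. | Apply all blocks, including the diagonal ones | scaled Hankel | $\mathcal O(N\log p)$ |
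| 4. | Pass the Newton series to shorter intervals | scaled Toeplitz | $\mathcal O(N\log p)$ |
| 5. | Evaluate the Newton series | power series composition | $\mathcal O(N\log p)$ |

*Figure 1. Outline of the algorithm behind parts (a) and (b) of Theorem 1.1.*

Several ingredients are borrowed. For potential kernels, Greengard and Rokhlin [7] applied multipole translations as convolutions, and Pan, Reif, and Tate [16] combined multipole methods with fast polynomial arithmetic. Those kernels are translation invariant, whereas ours is not. Divided differences on quadratic lattices are classical [3], and the identities in Section 3 are forms of classical hypergeometric summations. Our contribution there is their algorithmic use. The composition technique in steps 1 and 5 is from [5]. Part (c) starts from the block factorization of [12, 14].

Section 2 sets up the class of matrices and the hierarchical product. Section 3 identifies the structure of the blocks. Sections 4 and 5 treat bit complexity and floating-point arithmetic. Section 6 reduces the polynomial conversions to this class and completes the proof of Theorem 1.1.

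## 2. A hierarchical matrix-vector product for a family of Toeplitz-dot-Hankel matrices

Fix real numbers $a,c$ with $c>0$ and $c+a>0$. Define $G=G(a,c)$ by
$$G_{jk}=T_{k-j}H_{k+j},\qquad T_r=\frac{(a)_r}{r!},\qquad H_r=\frac{(c+a)_r}{(c+1)_r},\qquad j,k\ge0,\tag{2.1}$$
where $T_r=0$ for $r<0$.

By the Jacobi connection formula (6.1) below, the conversion from $P^{(c+a-1,0)}$ to $P^{(c-1,0)}$ has entries $\frac{(2j+c)(c)_j}{c\,j!}\,G_{jk}\,\frac{k!}{(c+a)_k}$. Reversing that conversion gives
$$(G^{-1})_{jk}=\frac{(2j+c+a)(2k+c)}{c(c+a)}\,G(-a,c+a)_{jk}.\tag{2.2}$$
In particular, the entries of $G$ and $G^{-1}$ grow at most polynomially in the indices.

Until Section 6 we assume that $a$ is not an integer, and constants may depend on $a$ and $c$. Stirling's formula then gives
$$|T_r|\asymp H_r\asymp(r+1)^{a-1},\qquad r\ge0.\tag{2.3}$$
Let $p_0=\max\{4,|a|,c,c+a\}$. We apply the leading $n\times n$ section of $G$, where $n\ge p_0$ is a power of two. The values $T_r$ and $H_r$ for $r=\mathcal O(n)$ are tabulated once, in $\mathcal O(n)$ operations.

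We use the standard multipole organization [2]. Choose a power of two $b\le n$. An *interval* is a set of integers $I=[s,s+\ell)\subset[0,n)$, where $\ell\in\{b,2b,\dots,n\}$ divides $s$. The intervals form a binary tree whose *leaves* have length $b$.

For $I=[s,s+\ell)$ and $J=[t,t+\ell)$, put $d=t-s$. The pair $(I,J)$ is *separated* if $d\ge8\ell$. It is *far* if it is separated and the pair of parents is not. It is *near* if $\ell=b$ and $0\le d<8\ell$.

Children of separated intervals are separated. Hence the blocks $I\times J$ of the near and far pairs are disjoint and cover all $(j,k)$ with $j\le k$. A far pair has $d<16\ell$, so there are $\mathcal O(n/b)$ near and far pairs in total.

Suppose that each interval carries matrices $V_I$ and $W_I$, with rows indexed by $I$, that are *nested*. This means that for $I'\subset I$, their rows in $I'$ equal $V_{I'}R_{I'I}$ and $W_{I'}S_{I'I}$ for some *transfer matrices* $R_{I'I}$ and $S_{I'I}$. A matrix with blocks $V_IK_{IJ}W_J^T$ is then applied by
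$$\begin{aligned}
\underline x_J&=W_J^T\underline v_J&&\text{for leaves }J,\\
\underline x_J&=\textstyle\sum_{J'\text{ child of }J}S_{J'J}^T\,\underline x_{J'}&&\text{going up the tree},\\
\underline z_I&=R_{I\hat I}\,\underline z_{\hat I}+\textstyle\sum_JK_{IJ}\,\underline x_J&&\text{going down the tree},\\
\underline y_I&=V_I\underline z_I&&\text{for leaves }I.
\end{aligned}\tag{2.4}$$
Here $\hat I$ is the parent of $I$, and the term containing it is absent at the root. In all, (2.4) involves $\mathcal O(n/b)$ small matrix-vector products.

## 3. The blocks of $G$ in Newton bases

We attach to the rows and columns of $G$ the strictly increasing sequences
$$\lambda_j=j(j+c),\qquad\mu_k=k(k+c+a).$$
Note that $\lambda_j-\lambda_i=(j-i)(j+i+c)$.

### 3.1. The divided differences of $G$ form a scaled Hankel matrix

Let $\Delta_{mr}(s,t)$ be the mixed divided difference of $G_{jk}$, viewed as a function of $(\lambda_j,\mu_k)$, on the nodes $\lambda_s,\dots,\lambda_{s+m}$ and $\mu_t,\dots,\mu_{t+r}$.

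**Theorem 3.1.** *For $0\le s\le t$, $d=t-s$, and all $m,r\ge0$,*
$$\Delta_{mr}(s,t)=G_{st}\cdot\frac1{m!\,(1-a-d)_m}\cdot\frac{(-1)^{m+r}(1-a)_{m+r}}{(s+t+c+1)_{m+r}}\cdot\frac1{r!\,(d+1)_r}.\tag{3.1}$$

*Proof.* For arbitrary $s,t\ge0$, put $d=t-s$, $\zeta=s+t+c$, and
$$F_{mr}(s,t)=\frac{\Gamma(d+a-m)\,\Gamma(\zeta+a)}{\Gamma(d+1+r)\,\Gamma(\zeta+1+m+r)},$$
where $1/\Gamma$ vanishes at the nonpositive integers. Then $G_{st}=\kappa F_{00}(s,t)$ with $\kappa=\Gamma(c+1)/(\Gamma(a)\Gamma(c+a))$, including when $s>t$. With $\nu=m+r+1-a$, the functional equation of $\Gamma$ gives
$$\begin{aligned}
F_{mr}(s+1,t)-F_{mr}(s,t)&=\big[(d+r)(\zeta+a)-(d+r-\nu)(\zeta+a+\nu)\big]F_{m+1,r}(s,t)\\
&=\nu\,(2s+c+m+1)\,F_{m+1,r}(s,t),\\
F_{mr}(s,t+1)-F_{mr}(s,t)&=\big[(d+a-m)(\zeta+a)-(d+a-m+\nu)(\zeta+a+\nu)\big]F_{m,r+1}(s,t)\\
&=-\nu\,(2t+c+a+r+1)\,F_{m,r+1}(s,t).
\end{aligned}$$
The denominators in the recurrences for divided differences are
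$$\lambda_{s+m+1}-\lambda_s=(m+1)(2s+c+m+1),\qquad\mu_{t+r+1}-\mu_t=(r+1)(2t+c+a+r+1).$$
Induction on $m+r$ therefore gives $\Delta_{mr}=\kappa(-1)^r(1-a)_{m+r}F_{mr}/(m!\,r!)$. For $d\ge0$ this is (3.1), since $\Gamma(d+a-m)=(-1)^m\Gamma(d+a)/(1-a-d)_m$. ∎

The formula remains valid when the nodes straddle the diagonal of $G$. The near blocks will therefore need no separate algorithm.

### 3.2. The Newton series converges geometrically

Let $p$ be a power of two with $p_0\le p\le b$. For $I=[s,s+\ell)$, set $\sigma_I=\ell(2s+3\ell)$. For $j\in I$, $J=[t,t+\ell)$, and $0\le m,r<p$, define
$$(V_I)_{jm}=\prod_{i=0}^{m-1}\frac{\lambda_j-\lambda_{s+i}}{\sigma_I},\qquad(W_I)_{jm}=\prod_{i=0}^{m-1}\frac{\mu_j-\mu_{s+i}}{\sigma_I},\qquad(K_{IJ})_{mr}=\sigma_I^m\sigma_J^r\Delta_{mr}(s,t).\tag{3.2}$$
Since $c$ and $c+a$ are at most $\ell$, both products have modulus at most 1 for every $m<\ell$. The matrix $W_I$ is $V_I$ with $c$ replaced by $c+a$, so all statements below about $V_I$ and $R_{I'I}$ also apply to $W_I$ and $S_{I'I}$.

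**Lemma 3.2.** *If $\ell=p$, then the block $G_{IJ}$ equals $V_IK_{IJ}W_J^T$. If $(I,J)$ is separated, then*
$$\big|G_{jk}-(V_IK_{IJ}W_J^T)_{jk}\big|\le C2^{-p}|G_{jk}|,\qquad j\in I,\ k\in J,$$
*where $C$ depends only on $a$ and $c$.*

*Proof.* Newton's interpolation formula with all the terms $m,r<\ell$ reproduces $G_{IJ}$. This proves the first claim.

For a separated pair, $\sigma_I\le\ell(s+t)$ and $\sigma_J\le\frac{19}8\ell(s+t)$. For $m,r<\ell$ we also have
$$|(1-a-d)_m|\ge(6\ell)^m,\qquad(d+1)_r\ge(8\ell)^r.\tag{3.3}$$
By (3.1), the $(m,r)$ term of Newton's formula has modulus at most
$$|G_{st}|\,\frac{|(1-a)_{m+r}|}{m!\,r!}\Big(\frac16\Big)^m\Big(\frac3{10}\Big)^r.$$
Every omitted term has $m+r\ge p$. By the binomial theorem, their sum is at most
$$|G_{st}|\sum_{i\ge p}\frac{|(1-a)_i|}{i!}\Big(\frac7{15}\Big)^i=\mathcal O\big(2^{-p}|G_{st}|\big),$$
because $|(1-a)_i|/i!$ grows at most polynomially. Finally, $k-j$ and $k+j$ are within a factor 2 of $t-s$ and $t+s$, so $|G_{st}|\asymp|G_{jk}|$ by (2.3). ∎

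### 3.3. The transfer and coupling matrices are scaled convolutions

From here to the end of Section 4 we take $b=p$.

**Lemma 3.3.** *The matrices (3.2) are nested. If $I'=[s',s'+\ell')\subset I=[s,s+\ell)$ and $\zeta=s+s'+c$, then $R_{I'I}$ is upper triangular, with*
$$(R_{I'I})_{rm}=\frac{\sigma_{I'}^r}{\sigma_I^m}\,\frac{m!}{r!}\binom{s'-s}{m-r}\frac{(\zeta)_m}{(\zeta)_r},\qquad r\le m.\tag{3.4}$$
*These entries have modulus at most $2^p$. Moreover, $R_{I''I'}R_{I'I}=R_{I''I}$ whenever $I''\subset I'\subset I$.*

*Proof.* Fix $m$, and for $j\ge s$ put
$$\Pi_r(j)=\frac{m!}{r!}\binom{j-s}{m-r}(j+s+c+r)_{m-r}.$$
Then $\Pi_0(j)=\prod_{i<m}(\lambda_j-\lambda_{s+i})$, which is a polynomial of degree $m$ in $\lambda_j$. For $r<m$, removing common factors gives
$$\Pi_r(j+1)-\Pi_r(j)=(r+1)(2j+c+r+1)\Pi_{r+1}(j)=(\lambda_{j+r+1}-\lambda_j)\Pi_{r+1}(j).$$
Hence $\Pi_r(j)$ is the divided difference of $\Pi_0$ on $\lambda_j,\dots,\lambda_{j+r}$. Newton's formula based at $s'$ gives (3.4).

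We have $s'-s\le\ell$, $\zeta+m\le2s+3\ell$, and $\sigma_{I'}\le\sigma_I$. Thus (3.4) is at most $\binom mr\le2^p$. The product rule holds because $V_{I''}$ has full column rank. ∎

Formulas (3.1) and (3.4) already give fast products in exact arithmetic. For Section 4 we also need to control the sizes of the factors. We use $p^r/r!\le e^p$ together with
$$\frac{(\zeta+p)^r}{(\zeta)_r}\le\Big(1+\frac p\zeta\Big)\prod_{i=1}^p\frac pi\le\Big(1+\frac p\zeta\Big)e^p,\qquad\zeta>0,\ r\ge0.\tag{3.5}$$

**Lemma 3.4.** *Let $I'$ be a child of $I$. Then $R_{I'I}=D_1XD_2$, with $D_1,D_2$ diagonal and $X$ Toeplitz. For a near or far pair $(I,J)$, the matrix $K_{IJ}/G_{st}$ has the same form with $X$ Hankel. All entries of these factors have modulus at most $2^{\mathcal O(p)}$.*

*Proof.* For the left child, $R_{I'I}$ is diagonal with entries $(\sigma_{I'}/\sigma_I)^m\le1$. For the right child, write (3.4) as
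$$\frac{(p\sigma_{I'}/\ell)^r}{r!\,(\zeta)_r}\;\cdot\;\Big(\frac p\ell\Big)^{m-r}\binom{\ell/2}{m-r}\;\cdot\;\frac{m!\,(\zeta)_m}{(p\sigma_I/\ell)^m}.$$
Here $s'\ge\ell/2$, so $\sigma_{I'}/\ell=s'+3\ell/4\le3\zeta$. The three factors are at most $(3e)^p$, $e^p$, and $1$, respectively.

For $K_{IJ}$, put $\zeta=s+t+c+1$ and $Z=s+t+\ell$. By (3.1),
$$\frac{(K_{IJ})_{mr}}{G_{st}}=\frac{(p\sigma_I/Z)^m}{m!\,(1-a-d)_m}\;\cdot\;\frac{(-Z/p)^{m+r}(1-a)_{m+r}}{(\zeta)_{m+r}}\;\cdot\;\frac{(p\sigma_J/Z)^r}{r!\,(d+1)_r}.$$
For both near and far pairs, $Z\le2(\zeta+p)$. Also $|(1-a)_i|\le(3p)^i$ for $i<2p$. So (3.5) bounds the middle factor by $2^{\mathcal O(p)}$.

Since $\sigma_I,\sigma_J\le3\ell Z$, it remains to show that
$$|(1-a-d)_m|\ge2^{-\mathcal O(p)}\ell^m,\qquad(d+1)_r\ge2^{-\mathcal O(p)}\ell^r.$$
For far pairs this follows from (3.3). For near pairs, $\ell=p$ and $(d+1)_r\ge r!\ge e^{-p}p^r$. Let $\eta>0$ be the distance from $a$ to the integers. If $i$ of the $m$ factors of $(1-a-d)_m$ are positive, then
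$$|(1-a-d)_m|\ge\eta^m\,i!\,(m-i)!\ge(\eta/2)^m\,m!\ge(\eta/2)^me^{-p}p^m.\qquad∎$$

### 3.4. The leaf matrices are power series compositions

**Lemma 3.5.** *Let $I=[s,s+p)$ be a leaf and $\tau=p/(2s+3p)$. Then $V_I=D_1XED_2$, where $D_1,D_2$ are diagonal, $X$ is Toeplitz, and $E$ is the $p\times p$ matrix of the map*
$$f(x)\longmapsto f\Big(\frac x{(1-\tau x)^2}\Big)\bmod x^p.$$
*The entries of $D_1$, $X$, and $D_2$ have modulus at most $2^{\mathcal O(p)}$.*

*Proof.* Put $\zeta=2s+c$ and note that $\sigma_I=p^2/\tau$. The entry $(V_I)_{s+i,m}$ vanishes for $i<m$. For $i\ge m$ it equals
$$\frac{i!\,(\zeta+i)_m}{(i-m)!\,\sigma_I^m}=\frac{i!}{\tau^i(\zeta)_i}\;\cdot\;\frac{(\zeta+2m)_{i-m}\,\tau^{i-m}}{(i-m)!}\;\cdot\;(\zeta)_{2m}\Big(\frac\tau p\Big)^{2m}.$$
The middle factor is the coefficient of $x^i$ in $(1-\tau x)^{-\zeta}\big(x/(1-\tau x)^2\big)^m$. We therefore let $X$ be multiplication by $(1-\tau x)^{-\zeta}$ modulo $x^p$.

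Since $p/\tau\le3(\zeta+p)$ and $i!\le p^i$, (3.5) bounds the first factor. Since $\zeta+2p\le p/\tau$, the last factor is at most 1, and the entries $(\zeta)_i\tau^i/i!$ of $X$ are at most $e^p$. ∎

To apply $E$ we follow [5]. Let $\deg f<h$. With $y=x/(1-\tau x)$,
$$\frac x{(1-\tau x)^2}=\tau\Big(y+\frac1{2\tau}\Big)^2-\frac1{4\tau}.$$
Hence $f(x/(1-\tau x)^2)=g(y)$ for a polynomial $g=\sum g_my^m$ of degree less than $2h$. It is obtained from $f$ by a Taylor shift by $-1/(4\tau)$, the substitution $y\mapsto\tau y^2$, and a Taylor shift by $1/(2\tau)$. Then
$$g\Big(\frac x{1-\tau x}\Big)=(1-\tau x)\sum_{i\ge0}x^i\sum_{m\le i}\binom im\tau^{i-m}g_m.$$
The two shifts and the inner sum are products with a Pascal matrix or its transpose. As in [1], this matrix is a scaled Toeplitz matrix:
$$\binom im\theta^{i-m}=\frac{i!}{h^i}\cdot\frac{(h\theta)^{i-m}}{(i-m)!}\cdot\frac{h^m}{m!},\qquad0\le m\le i<2h.\tag{3.6}$$
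So $f(x/(1-\tau x)^2)\bmod x^{2h}$ is computed with $\mathcal O(1)$ scalings and convolutions of length $\mathcal O(h)$. In each case $|\theta|\le1/\tau$, so all factors have entries of modulus at most $2^{\mathcal O(h)}\tau^{-2h}$. Taking $h=p$ gives a fast product with $E$.

**Theorem 3.6.** *There is an $n\times n$ matrix $\tilde G$ with $|\tilde G_{jk}-G_{jk}|\le\epsilon|G_{jk}|$ that can be applied in $\mathcal O(n\log\min\{n,\log(1/\epsilon)\})$ operations, including precomputation.*

*Proof.* Let $p$ be the least power of two with $p\ge\max\{p_0,\log(C/\epsilon)\}$, where $C$ is the constant in Lemma 3.2. If this exceeds $n$, take $p=n$; there is then a single block, and it is exact. Lemma 3.2 gives the error bound.

Each of the $\mathcal O(n/p)$ matrices in (2.4) is applied by $\mathcal O(1)$ scalings and convolutions of length $\mathcal O(p)$. The sequences defining these factors have consecutive ratios that are explicit rational functions of the index, so each is generated in $\mathcal O(p)$ operations. With the FFT, the total is $\mathcal O(n\log p)$. ∎

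More precisely, the cost is $\mathcal O((n/p)\mathsf M(p))$, where $\mathsf M(p)$ is the cost of a convolution of length $p$. Any improvement in exact convolution, such as one derived from the faster Fourier transform announced in [15], carries over.

## 4. The bit complexity is that of a diagonal scaling

In Sections 4 and 5 we write $w=\log(n/\epsilon)$. There are two obstacles to running (2.4) with $\mathcal O(w)$ bits. First, a loss of $\mathcal O(p)$ bits at each level of the tree could accumulate. Second, (3.6) with $h=p$ involves numbers as large as $(n/p)^{\Theta(p)}$. We deal with these in turn.

### 4.1. Errors do not compound across levels

Consider a program of $n_0$ steps, each of which forms a vector as a linear function of earlier vectors. Reading the input counts as a step. We say that the program has *growth at most $B$*, where $B\ge1$, if the following hold in exact arithmetic. All its vectors have norm at most $B$ when $\|\underline v\|\le1$, and a perturbation of any one vector changes each later vector by at most $B$ times the norm of the perturbation.

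**Lemma 4.1.** *Suppose that the growth is at most $B$ and $\|\underline v\|\le1$. Suppose also that each step commits an error of norm at most $\eta$ whenever its computed inputs have norm at most $B+1$. If $n_0B\eta\le1$, then every computed vector is within $n_0B\eta$ of its exact value.*

*Proof.* By linearity, the error in a vector is the sum of the propagated errors of the steps so far. If the claim holds before some step, the inputs to that step have norm at most $B+1$, so it commits an error of at most $\eta$. The claim follows by induction. ∎

**Lemma 4.2.** *If $p=\mathcal O(w)$, then the program (2.4) with the matrices (3.2) has growth $2^{\mathcal O(w)}$.*

*Proof.* By Lemma 3.3, a product of transfer matrices along a path in the tree is a single transfer matrix, with entries at most $2^p$. The map from $\underline x_{J'}$ to $\underline z_{I'}$ is therefore
$$\sum R_{I'I}K_{IJ}S_{J'J}^T,$$
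summed over the near and far pairs with $I\supset I'$ and $J\supset J'$. There are $\mathcal O(n)$ terms, and $\|K_{IJ}\|\le2^{\mathcal O(p)}n^{\mathcal O(1)}$ by Lemma 3.4 and (2.3). The maps between two $\underline x$-vectors or two $\underline z$-vectors are transfer matrices, their transposes, or zero. The entries of the leaf matrices are at most 1. ∎

### 4.2. The leaf compositions can be split into short pieces

A small value of $\tau$ makes the factors in (3.6) large, but it also makes $E$ nearly banded:
$$0\le E_{im}=\frac{(2m)_{i-m}}{(i-m)!}\,\tau^{i-m}\le4^p\tau^{i-m},\qquad m\le i<p.\tag{4.1}$$
The next lemma balances these two effects. Call a matrix *simple* if it is diagonal, block diagonal with Toeplitz or Hankel blocks, or a zero-one matrix with $\mathcal O(1)$ ones in each row and column.

**Lemma 4.3.** *Let $Q\ge\max\{p,w\}$. There is a matrix $\tilde E$ with $|\tilde E_{im}-E_{im}|\le4^p2^{-Q}$ that is a product of $\mathcal O(1)$ simple matrices of dimension $\mathcal O(p)$ with entries of modulus at most $2^{\mathcal O(Q)}$.*

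*Proof.* Let $\rho=\lfloor\log(1/\tau)\rfloor$, so that $1\le\rho=\mathcal O(w)$. Let $h$ be the least power of two with $h\rho\ge Q$, or $h=p$ if that is smaller. Then $h\rho\le\max\{2Q,\rho\}$, and so $\tau^{-h}\le2^{2h\rho}\le2^{\mathcal O(Q)}$.

Write $f=\sum_{\nu<p/h}x^{\nu h}f_\nu$ with $\deg f_\nu<h$, and define
$$\tilde Ef=\sum_{\nu<p/h}x^{\nu h}\Big[(1-\tau x)^{-2\nu h}f_\nu\Big(\frac x{(1-\tau x)^2}\Big)\bmod x^{2h}\Big]\bmod x^p.$$
If $h=p$, then $\tilde E=E$. Otherwise $\tau^h\le2^{-Q}$, and $\tilde E$ is obtained from $E$ by setting to zero some entries with $i-m>h$. The error bound follows from (4.1).

The $p/h$ compositions are computed side by side using (3.6), with entries at most $2^{\mathcal O(h)}\tau^{-2h}\le2^{\mathcal O(Q)}$. Multiplication by the series $(1-\tau x)^{-2\nu h}\bmod x^{2h}$ is block diagonal with Toeplitz blocks and entries at most $16^p$. In the final sum, at most two pieces overlap at any position. ∎

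**Theorem 4.4.** *For $\|\underline v\|\le1$, the product $G\underline v$ can be computed with error at most $\epsilon$ in $\mathcal O(nw\log w)$ bit operations.*

*Proof.* Since $\|G\|\le n^{\mathcal O(1)}$, the proof of Theorem 3.6 provides $p=\mathcal O(w)$ with $\|\tilde G-G\|\le\epsilon/3$.

Replace $E$ by $\tilde E$ in every leaf matrix $V_I$ and $W_I$. By Lemma 3.5, this changes each leaf matrix by at most $2^{\mathcal O(p)-Q}$. By Lemma 4.2, it changes the output by at most $2^{\mathcal O(w)-Q}$, where the implied constant does not depend on $Q$. Choose $Q=\mathcal O(w)$ so that this change is at most $\epsilon/3$.

Every matrix in (2.4) is now a product of $\mathcal O(1)$ simple factors with entries at most $2^{\mathcal O(w)}$. Regard each factor as one step. By Lemma 4.2, the resulting program has $\mathcal O(n/p)$ steps and growth $B=2^{\mathcal O(w)}$.

Store vectors and matrix entries in fixed point with $w'$ fractional bits. Form each product exactly and then round it. A step whose inputs have norm at most $B+1$ commits an error $\mathcal O(pB2^{-w'})$. By Lemma 4.1, some $w'=\mathcal O(w)$ makes the total rounding error at most $\epsilon/3$. All stored numbers then have $\mathcal O(w)$ bits.

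A Toeplitz or Hankel block of order $m=\mathcal O(p)$ is applied exactly by packing its data into integers of $\mathcal O(mw)$ bits and multiplying them (Kronecker substitution; see [18]). This costs $\mathcal O(mw\log(mw))=\mathcal O(mw\log w)$, since $p=\mathcal O(w)$. Each simple factor therefore costs $\mathcal O(pw\log w)$, and the program costs $\mathcal O(nw\log w)$.

It remains to generate the $\mathcal O(n)$ numbers that define the factors, including the tables of $T_r$ and $H_r$. Each is obtained from its predecessor by $\mathcal O(1)$ multiplications and divisions. The multipliers are integers, or integers shifted by one of the fixed numbers $\pm a$, $c$, $c+a$. The nonzero multipliers are bounded away from zero. Hence floating-point arithmetic with unit roundoff $u$ generates all these numbers with relative error $\mathcal O(nu)$. Mantissas of $\mathcal O(w)$ bits give the required absolute accuracy $2^{-w'}$, at a total cost of $\mathcal O(nw\log w)$. ∎

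## 5. A floating-point algorithm with $\mathcal O(\log n)$ guard bits

The working precision in Section 4 is a constant multiple of $w$. We now reduce it to $\log(1/\epsilon)+\mathcal O(\log n)$ bits, using $\mathcal O(n(\log w)^2)$ operations. Throughout this section $u\le n^{-C}$, with $C$ sufficiently large.

A radix-2 FFT of length $m$, with roots of unity accurate to $\mathcal O(u)$, has relative 2-norm error $\mathcal O(u\log m)$ [10, Thm. 24.2]. Consider a Toeplitz or Hankel matrix of order $\mathcal O(n)$ whose entries are at most $n^{\mathcal O(1)}$ and are known to relative accuracy $n^{\mathcal O(1)}u$. Its FFT-based product with $\underline x$ then has error at most $n^{\mathcal O(1)}u\|\underline x\|$. The same holds for direct products with diagonal or dense matrices with such entries. By Lemma 4.1, a program of $n^{\mathcal O(1)}$ such steps has error at most $n^{\mathcal O(1)}u\|\underline v\|$, provided that its growth is $n^{\mathcal O(1)}$.

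### 5.1. The near blocks factor into scaled Toeplitz-plus-Hankel matrices

Conversion matrices are known to have recursive factorizations with Cauchy-like blocks, which are approximated hierarchically in [12, 14]. For $G$, these blocks can be applied exactly with the FFT.

**Lemma 5.1.** *For adjacent index ranges $I=[s,t)$ and $J=[t,t')$, we have $G_{IJ}=YG_{JJ}$, where*
$$Y_{ji}=\phi_j\Big(\frac1{i-j}+\frac1{i+j+c}\Big)\chi_i,\qquad\phi_j=(\lambda_t-\lambda_j)G_{jt},\qquad\chi_i=\frac{(1-a)_{i-t}}{(i-t)!\,(i+t+c)\,H_{i+t}}.$$

*Proof.* Write $\lambda_x=x(x+c)$ for real $x$. By (2.1), $G_{j,k+1}/G_{jk}=(\lambda_{k+a}-\lambda_j)/(\lambda_{k+1}-\lambda_j)$ for $j\le k$. For $j<t\le k$, partial fractions in $\lambda_j$ therefore give
$$\frac{G_{jk}}{\phi_j}=\frac{\prod_{l=t}^{k-1}(\lambda_{l+a}-\lambda_j)}{\prod_{l=t}^k(\lambda_l-\lambda_j)}=\sum_{i=t}^k\frac1{\lambda_i-\lambda_j}\prod_{l=t}^{i-1}\frac{\lambda_{l+a}-\lambda_i}{\lambda_l-\lambda_i}\prod_{l=i}^{k-1}\frac{\lambda_{l+a}-\lambda_i}{\lambda_{l+1}-\lambda_i}.$$
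In the sum, the second product is $G_{ik}/H_{2i}$. The first is
$$\frac{(1-a)_{i-t}}{(i-t)!}\cdot\frac{(i+t+c+a)_{i-t}}{(i+t+c)_{i-t}}=(2i+c)H_{2i}\,\chi_i.$$
The result follows from $(2i+c)/(\lambda_i-\lambda_j)=1/(i-j)+1/(i+j+c)$. ∎

**Lemma 5.2.** *Let $\ell\ge2$ be a power of two. A principal block of $G$ on $\ell$ consecutive indices of size $\mathcal O(n)$ can be applied to $\underline v$ in $\mathcal O(\ell(\log\ell)^2)$ floating-point operations, with error at most $n^{\mathcal O(1)}u\|\underline v\|$.*

*Proof.* Split the indices into halves $I$ and $J$. Recursively compute $G_{II}\underline v_I$ and $G_{JJ}\underline v_J$, and add $Y(G_{JJ}\underline v_J)$ to the first. Generating the factors of $Y$ and applying them takes $\mathcal O(\ell\log\ell)$ operations. This gives the stated cost.

By (2.3), the factors of $Y$ have entries at most $n^{\mathcal O(1)}$. They are generated as in the proof of Theorem 4.4. A perturbation $\underline e$ of an intermediate result $G_{II}\underline v_I$ has the same effect on the rest of the computation as the perturbation $G_{II}^{-1}\underline e$ of $\underline v_I$. Since $G$ is triangular, $G_{II}^{-1}=(G^{-1})_{II}$, and this has norm $n^{\mathcal O(1)}$ by (2.2). The growth is therefore $n^{\mathcal O(1)}$. ∎

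### 5.2. The far blocks can be interpolated stably

We now set $q=2p$ and use long leaves, of length $b=q^5<n$. Dense $q\times q$ transfer and coupling matrices then have negligible cost.

We use three standard facts about a polynomial $f$ of degree less than $q$ with $\max_{[-1,1]}|f|=1$ [17]:

- $|f|\ge1/q$ at one of the $q$ Chebyshev points;
- $|f'|\le q^2$ on $[-1,1]$;
- $|f(x)|\le\cosh(q\operatorname{arccosh}|x|)$ for real $|x|\ge1$.

For each interval $I=[s,s+\ell)$, choose integer *nodes* $\xi_1,\dots,\xi_q\in I$ within distance 1 of the Chebyshev points of $[s,s+\ell-1]$. Since $2q^2/(\ell-1)\le1/(2q)$, the first two facts give
$$\max_{[s,s+\ell-1]}|f|\le2q\max_i|f(\xi_i)|,\qquad\deg f<q.\tag{5.1}$$
In particular, the nodes are distinct. Let $L_I$ be the $\ell\times q$ matrix of values on $I$ of their Lagrange polynomials. By (5.1), $\|L_I\|\le2q$. The product formula evaluates a Lagrange polynomial at an integer in $\mathcal O(q)$ operations, with relative error $\mathcal O(qu)$.

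To apply $L_I$ on a leaf, we use central interpolation from a coarser grid, as in [6].

**Lemma 5.3.** *For a leaf $I$, there is a factorization $L_I=UL'$ whose factors have entries $\mathcal O(q)$. The factors and their transposes can be generated and applied in $\mathcal O(b\log b)$ operations, $L'$ directly and $U$ by one convolution.*

*Proof.* Put $h=q^2$. Let $L'$ contain the values of the Lagrange polynomials at the points $s+ih$, $-p<i<b/h+p$. When $[s,s+b-1]$ is mapped to $[-1,1]$, these points have modulus at most $1+2q^{-2}$. Since $\operatorname{arccosh}(1+2q^{-2})\le2/q$, the third fact and (5.1) give $\|L'\|\le2e^2q$. The matrix $L'$ has $\mathcal O(q^4)$ entries, so it is generated in $\mathcal O(q^5)=\mathcal O(b)$ operations.

Let $\omega_l$ be the Lagrange polynomials for the $q$ points $l=-p+1,\dots,p$. For $\deg f<q$, $0\le i<b/h$, and $0\le r<h$, we have exactly
$$f(s+ih+r)=\sum_l\omega_l(r/h)\,f\big(s+(i+l)h\big).$$
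This defines $U$. It inserts zeros between the coarse values and convolves with the sequence whose entry in position $r-lh$ is $\omega_l(r/h)$. That sequence is generated by the product formula in $\mathcal O(q^4)$ operations, with relative error $\mathcal O(qu)$.

Finally, $|\omega_l(\theta)|\le1$ for $0\le\theta\le1$. By symmetry, assume $\theta\le1/2$. The numerator $\prod_{m\ne l}|\theta-m|$ is largest for $l=0$, where it equals
$$(p-\theta)\prod_{m=1}^{p-1}(m^2-\theta^2)\le p!\,(p-1)!.$$
The denominator is $(p-l)!\,(p-1+l)!\ge p!\,(p-1)!$. ∎

**Theorem 5.4.** *There is a constant $C$ such that, if $u\le\epsilon n^{-C}$, then $G\underline v$ can be computed with error at most $\epsilon\|\underline v\|$ in $\mathcal O\big(n(\log\min\{n,w\})^2\big)$ floating-point operations.*

*Proof.* Let $p=\Theta(w)$ be a power of two, with a sufficiently large implied constant. If $n\le(2p)^5$, apply Lemma 5.2 to the whole matrix. Otherwise, use the tree with $b=q^5$.

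Each near block is a submatrix of the principal block on $[s,s+8b)$. By Lemma 5.2, the near blocks together cost $\mathcal O(n(\log b)^2)$ operations and contribute an error of at most $n^{\mathcal O(1)}u\|\underline v\|$.

For the far blocks, use (2.4) with $V_I=W_I=L_I$, and let $K_{IJ}$ be the submatrix of $G$ at the nodes of $I$ and $J$. These bases are nested: $R_{I'I}=S_{I'I}$ consists of the rows of $L_I$ at the nodes of $I'$. Each transfer or coupling matrix is generated and applied in $\mathcal O(q^3)$ operations, for a total of $\mathcal O(n)$. By Lemma 5.3, the leaves cost $\mathcal O(n\log b)$.

By Lemma 3.2, a far block is entrywise within $n^{\mathcal O(1)}2^{-p}$ of a polynomial of degree at most $2p-2<q$ in each of $j$ and $k$. Interpolation reproduces that polynomial. Hence the entries of $G_{IJ}-L_IK_{IJ}L_J^T$ are at most $(1+4q^2)n^{\mathcal O(1)}2^{-p}$. Our choice of $p$ makes the total interpolation error at most $\epsilon\|\underline v\|/2$.

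A product of transfer matrices along a path is again a submatrix of some $L_I$, so its entries are at most $2q$. The argument of Lemma 4.2, together with Lemma 5.3, shows that the far computation has growth $n^{\mathcal O(1)}$. All rounding errors therefore total at most $n^{\mathcal O(1)}u\|\underline v\|$, which is at most $\epsilon\|\underline v\|/2$ for large $C$. ∎

## 6. Polynomial basis conversions

We now express each conversion through $G$. The explicit conversion matrices used here are collected in [20, Secs. 1 and 5].

### 6.1. Jacobi-to-Jacobi conversion

For the conversion from $P^{(\alpha,\beta)}$ to $P^{(\gamma,\beta)}$, the classical formula for $j\le k$ is
$$A_{jk}=\frac{(2j+\gamma+\beta+1)\Gamma(j+\gamma+\beta+1)}{\Gamma(j+\beta+1)}\cdot\frac{(\alpha-\gamma)_{k-j}}{(k-j)!}\cdot\frac{\Gamma(k+j+\alpha+\beta+1)}{\Gamma(k+j+\gamma+\beta+2)}\cdot\frac{\Gamma(k+\beta+1)}{\Gamma(k+\alpha+\beta+1)},\tag{6.1}$$
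with removable singularities in the first row filled in by continuity. Put $a=\alpha-\gamma$ and $c=\gamma+\beta+3$. Then $c>1$ and $c+a>1$, and
$$A_{0k}=T_k\frac{(\beta+1)_k}{(c-1)_k},\qquad A_{j+1,k+1}=\frac{c+a-1}{c(c-1)}\cdot\frac{(2j+c)(c-1)_j}{(\beta+2)_j}\cdot G_{jk}\cdot\frac{(\beta+2)_k}{(c+a-1)_k}.$$
A change in the second parameter reduces to this case through $P_k^{(\alpha,\beta)}(-x)=(-1)^kP_k^{(\beta,\alpha)}(x)$.

### 6.2. Ultraspherical, Legendre, and Chebyshev conversions

These conversions preserve parity. After removing the first row and column, we split the indices into the classes $2j+i$ with $i\in\{1,2\}$. For the conversion from $C^{(\nu_1)}$ to $C^{(\nu_2)}$, and for the Legendre-to-Chebyshev matrix $M$,
$$A_{2j+i,2k+i}=\frac{(\nu_1)_i\,(2j+i+\nu_2)}{(\nu_2)_{i+1}}\,G(\nu_1-\nu_2,\nu_2+i)_{jk},\qquad M_{2j+i,2k+i}=\frac{2\,(1/2)_i}{i!}\,G(\tfrac12,i)_{jk}.$$
By (2.2), the two parts of the Chebyshev-to-Legendre matrix are diagonal scalings of $G(-\frac12,i+\frac12)$.

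### 6.3. Integer parameter differences

If $a$ is a nonpositive integer, then $G$ has bandwidth $|a|$ and is applied directly. If $a$ is a positive integer, then $G^{-1}$ has bandwidth $a$ by (2.2), and $G$ is applied by back substitution. Both take $\mathcal O(n)$ operations and involve no approximation.

Back substitution is backward stable [10, Ch. 8], and $\|G\|,\|G^{-1}\|\le n^{\mathcal O(1)}$. The floating-point error is thus at most $n^{\mathcal O(1)}u\|\underline v\|$ in both cases. Hence Theorems 3.6, 4.4, and 5.4 also hold for integer $a$.

### 6.4. Proof of Theorem 1.1

By Sections 6.1 and 6.2, an elementary conversion consists of its first row and one or two diagonally-scaled sections of matrices $G(a,c)$. We pad each section to a power of two $n\asymp N$. The nonzero entries of the first row and of the scalings are at most $N^{\mathcal O(1)}$, and they satisfy first-order recurrences with rational coefficients. They are generated and applied in $\mathcal O(N)$ operations. An entrywise relative error is unchanged by diagonal scaling, so Theorem 3.6 gives the first assertion of (a).

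Each basis in the theorem is a Jacobi basis up to a scaling of the same kind. A general conversion is therefore a product of such scalings and two elementary conversions, $(\alpha,\beta)\to(\gamma,\beta)\to(\gamma,\delta)$. This product has $\mathcal O(1)$ factors, each of norm $N^{\mathcal O(1)}$. It suffices to apply each factor with error at most $\epsilon N^{-C'}$ times the norm of its input, for a suitable constant $C'$. This changes $w$ by a constant factor.

The first rows and scalings attain this accuracy with $\mathcal O(\log N)$ guard bits, by the argument at the end of the proof of Theorem 4.4. For the matrices $G$, Theorems 3.6, 4.4, and 5.4 give the second assertion of (a), part (b), and part (c), respectively. ∎

## Conclusion

In Newton bases on two quadratic lattices, the Toeplitz-dot-Hankel blocks of a Jacobi conversion matrix become scaled Hankel matrices, and every stage of a multipole method reduces to convolutions. For fixed parameters, an elementary conversion then takes $\mathcal O(N\log\log(1/\epsilon))$ exact arithmetic operations, and any Jacobi conversion takes $\mathcal O(Nw\log w)$ bit operations. With only $\mathcal O(\log N)$ guard bits, our count is $\mathcal O(N(\log w)^2)$. We do not know whether the square can be removed, and we have not treated parameters that grow with $N$.
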